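# Deadline-Aware Task Scheduling under Arrivals and Departures: The Cost of Staying within $k$ Tasks of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single server holds up to $n$ tasks with integer processing times and deadlines, all available at a common start time, and wants as few as possible to be late. We study the cost of keeping its schedule near-optimal while tasks arrive, tasks leave, and the start time changes. Let the processing times lie in a known range of ratio $\rho$. For every $k\ge1$, we give a deterministic data structure that implicitly maintains a schedule with at most $k$ more late tasks than the optimum, in worst-case time $O((\rho^{1/k}+k)\log^4 n)$ per update. Under the Orthogonal Vectors conjecture, for each fixed $k$ the exponent $1/k$ cannot be lowered below $1/(5k)$. The exact problem behaves differently. Under the same conjecture it needs $n^{1/2-o(1)}$ time per update, even if tasks only arrive and $\rho=2$, and our structure matches this bound. For bounded $\rho$, tolerating one extra late task thus reduces the cost from about $\sqrt n$ to polylogarithmic. The method also solves the static problem in parallel, in $O(\log^2 n)$ time with $O(n\log n)$ work.

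**Index Terms.** Deadline scheduling, dynamic algorithms, fine-grained complexity, number of late jobs, parallel algorithms.

## I. Introduction

### A. Background

An overloaded edge server has to choose which tasks to finish on time. A task that misses its deadline is called an *outage*. For a fixed set of available tasks, minimizing the number of outages is the classical problem $1\|\sum U_j$, which the Moore–Hodgson algorithm solves in $O(n\log n)$ time [2].

In an offloading system the task set keeps changing, and time spent on rescheduling is taken from the tasks themselves. Nguyen *et al.* [1] therefore judge a scheduler by both its service ratio and its scheduling cost per arrival. They compute an optimal schedule with a shortest-first greedy algorithm, and they test an arriving task against the queue in $O(n)$ time.

### B. Motivation and Main Contributions

Their two criteria raise a basic question: how small can the cost per update be if the schedule must remain optimal, or almost optimal? Testing the feasibility of a queue is easy. Reoptimizing is harder, because a new task may displace a longer one, the freed time may admit a third, and so on through the whole queue.

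We answer the question for one server with a common start time. Let $\rho$ bound the ratio between processing times. The lower bounds below assume the Orthogonal Vectors (OV) conjecture, or only a weaker hypothesis about Boolean formulas.

1. **Near-optimal scheduling.** A schedule with at most $k\ge1$ extra outages can be maintained implicitly in $O((\rho^{1/k}+k)\log^4n)$ worst-case time per update (Theorem 2). For bounded $\rho$, one extra outage gives time $O(\log^4 n)$. For polynomially bounded $\rho$ and any fixed $\varepsilon>0$, a constant number of extra outages gives time $O(n^\varepsilon)$.

2. **The shape of this trade-off is necessary.** For fixed $k\ge1$, update time $\rho^{\alpha}n^{o(1)}$ requires $\alpha\ge1/(5k)$ (Theorem 1). The best exponent is therefore $\Theta(1/k)$.

3. **Exactness has a polynomial price.** Reporting the exact optimum needs $n^{1/2-o(1)}$ amortized time, even if $\rho=2$, tasks only arrive, and all arrivals are known in advance (Theorem 1). An unrounded version of our structure takes $O(\sqrt n\log^2n)$ time, so the exponent is tight.

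4. **Work-efficient parallel scheduling.** The static problem can be solved in $O(\log^2n)$ parallel time with $O(n\log n)$ work (Theorem 3). Rote's algorithm [9] uses $n^2$ processors for the same time.

All four results come from one observation: the decisions of the greedy algorithm are the carries of a single counter whose modulus grows.

Section II reviews earlier work. Section III gives the model and states the lower bound. Section IV develops the algorithms, Section V proves the lower bound, and Section VI concludes.

## II. Related Work

The shortest-first rule used in [1] goes back to Moore [2] and was studied by Lin and Wang [4]. Menezes and Plaxton [3] implement each of its feasibility tests in worst-case $O(\log n)$ time, improving an amortized bound of Zhao and Yuan. Their tree tests a given set and does not reoptimize it. They also relate the rule to a polymatroid. The overload $D_j$ used below is the total work of the $j$ shortest tasks minus their rank in that polymatroid. It is also their minimum preemptive late work, a quantity studied in [5]. Hoogeveen and T'kindt [6] apply the rule to a fixed task set with a variable start time.

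Dynamic algorithms are known for other task models. For unit tasks with time windows, Brodal *et al.* [7] maintain a maximum schedulable set in $O(\log^2n)$ amortized time. For tasks with fixed execution intervals, Gawrychowski and Pokorski [8] obtain $\tilde O(n^{1/3})$ amortized time. For $1\|\sum U_j$ with arbitrary processing times, we know of no published sublinear update bound with constant additive error, and of no polynomial lower bound. Rote's bound [9] is the best we know for polylogarithmic parallel time.

We borrow three techniques. Envelopes are maintained in the manner of Overmars and van Leeuwen [10]. Summaries are merged and then thinned, as in quantile computation [11]. The lower bound erases intermediate results by computing their complements, in the spirit of Bennett [12] and Barrington [13].

Our hardness assumption concerns the Formula-Pair problem [14], which generalizes OV in moderate dimension [15]. Several other fine-grained hypotheses, including the Exponential Time Hypothesis, were recently reported to be false (see [16]). We use none of those, and we state the lower bound as an unconditional reduction.

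## III. System Model and Problem Formulation

### A. System Model

A single-core, non-preemptive server becomes free at an integer time $s$. It holds a pool of tasks, all available at time $s$. Task $j$ has a positive integer processing time $p_j$ and an integer deadline $d_j$. We number the current tasks so that $p_1\le p_2\le\cdots$, breaking ties by fixed identifiers.

Write $[j]=\{1,\dots,j\}$ and $p(S)=\sum_{i\in S}p_i$, and let $\mathbb 1(\cdot)$ be the indicator function. A set $S$ is *feasible* if all its tasks can finish on time. Earliest-deadline-first (EDF) order then achieves this, and $S$ is feasible exactly when

$$p(\{i\in S: d_i\le t\})\le t-s\qquad\text{for all }t\ge s. \tag{1}$$

Let $\mathrm{OPT}$ be the least number of tasks whose removal leaves a feasible set. An outage stays in the pool until it is deleted, and later updates may cause it to be served.

### B. Problem Formulation

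An *update* inserts a task, deletes a task, or changes $s$. We are given in advance a bound $n$ on the pool size and an interval $[p_{\min},\rho p_{\min}]$ containing all processing times. When discussing a single pool, we also write $n$ for its size.

A *$k$-accurate scheduler* maintains a feasible set with at most $\mathrm{OPT}+k$ outages and reports their number after each update. The set is held implicitly. A *query* asks whether a given task is served, or which task occupies a given position in the EDF schedule.

Arithmetic, including integer division, has unit cost on numbers polynomial in $n$ and the input values. With several servers, as in [1], each can run its own scheduler, and a user can probe one by an insertion followed by a deletion. Our guarantees apply to each server separately.

In *Formula-Pair*, we are given a formula $\varphi(u,y)$ of depth $h$, with binary AND and OR gates and with negations only at the leaves. We are also given $N$ assignments to $u$ and $N$ assignments to $y$. The question is whether some pair satisfies $\varphi$.

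OV in dimension $d$ is a special case with $h=\lceil\log_2d\rceil+1$. Hence an $N^{2-\varepsilon}2^{O(h)}$-time algorithm would refute the OV conjecture, which excludes time $N^{2-\varepsilon}\mathrm{poly}(d)$ for every $\varepsilon>0$.

**Theorem 1.** *Fix an integer $k\ge0$ and reals $\alpha,\beta\ge0$ with $5k\alpha+2\beta<1$. Suppose an algorithm processes any sequence of at most $n$ insertions into an empty pool, with $s=0$, in total time $O(n^{1+\beta}\rho^\alpha)$. Suppose it reports an integer in $[\mathrm{OPT},\mathrm{OPT}+k]$ after each insertion. Then Formula-Pair can be solved in time $N^{2-\varepsilon}2^{O(h)}$, where $\varepsilon=(1-5k\alpha-2\beta)/2$.*

*This holds even if the algorithm sees the whole sequence in advance and all input values are $n^{O(k+1)}$. For $k=0$, only instances with $\rho=2$ are needed.*

*Proof.* See Section V. ∎

## IV. Proposed Algorithms

### A. The Carry Rule

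Let $P_j(t)=p(\{i\le j:d_i\le t\})$ and $A_t(j)=P_j(t)-t$. For $t<t'$, the difference

$$A_{t'}(j)-A_t(j)=p(\{i\le j: t<d_i\le t'\})-(t'-t) \tag{2}$$

is nondecreasing in $j$. Define the *overload* of the $j$ shortest tasks and its increment by

$$D_j=s+\max_{t\ge s}A_t(j),\qquad \delta_j=D_j-D_{j-1}.$$

Then $D_0=0$ and $0\le\delta_j\le p_j$. Let $\tau_j$ be the least maximizer, which is $s$ or a deadline. By (2), $s=\tau_0\le\tau_1\le\dots\le\tau_n$.

Call $j$ a *pivot* if $\tau_{j-1}<\tau_j$, and call $(\tau_{j-1},\tau_j]$ its *segment*. For the endpoints of this segment, (2) is nonpositive at $j-1$ and positive at $j$. So $d_j$ lies in the segment, and $\delta_j$ equals the value of (2) at $j$.

A non-pivot has $\delta_j=p_j\mathbb 1(d_j\le\tau_j)$. Call it *forced* if $d_j\le\tau_j$. A set of outages is *regular* if it consists of all forced tasks and some pivots.

**Lemma 1.** *If the complement of $X$ is feasible, then*

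$$p(X\cap[j])\ge D_j\qquad\text{for all } j. \tag{3}$$

*If $X$ is regular, the converse also holds.*

*Proof.* The served work due by $t$ is at least $P_j(t)-p(X\cap[j])$. So (1) implies (3).

For the converse, fix $t\ge s$ and let $j$ be the last index with $\tau_j\le t$. Every $i\in X\cap[j]$ has $d_i\le\tau_i\le t$. Every $i>j+1$ with $d_i\le t$ has $d_i<\tau_{i-1}$ and is therefore forced. Put $j'=j+1$ if that task exists, is served, and is due by $t$. Otherwise put $j'=j$. The served work due by $t$ then equals

$$P_{j'}(t)-p(X\cap[j'])\le P_{j'}(t)-D_{j'}\le t-s.\qquad∎$$

A *step* $(m,\delta)$, with $0\le\delta\le m$, acts on a counter $x\in[0,m)$ by

$$x\leftarrow(x-\delta)\bmod m. \tag{4}$$

It *carries* if $x<\delta$ beforehand.

**Lemma 2 (carry rule).** *Apply the steps $(p_1,\delta_1),\dots,(p_n,\delta_n)$ to $x=0$, and let $X^*$ be the set of tasks whose steps carry. Then the complement of $X^*$ is feasible and $|X^*|=\mathrm{OPT}$. Moreover, $X^*$ is regular, and non-pivot steps leave the counter unchanged.*

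*Proof.* After step $j$ the counter is $x_j=p(X^*\cap[j])-D_j\in[0,p_j)$. A step with $\delta_j=p_j$ always carries, a step with $\delta_j=0$ never does, and neither changes the counter. Thus $X^*$ is regular and satisfies (3), so its complement is feasible.

Let $X$ be any set with feasible complement. Put

$$e_j=|X\cap[j]|-|X^*\cap[j]|,\qquad g_j=p(X\cap[j])-p(X^*\cap[j]).$$

We show by induction that $e_j\ge0$ and $g_j\le e_jp_j$, starting from $e_0=g_0=0$. The hypothesis gives $g_{j-1}\le e_{j-1}p_j$. Since $g_j-g_{j-1}=(e_j-e_{j-1})p_j$, we get $g_j\le e_jp_j$. By (3), $g_j\ge-x_j>-p_j$, so $e_j\ge0$. In particular, $|X|\ge|X^*|$. ∎

By Lemma 1, a carrying task cannot be added to the served tasks that precede it. Hence $X^*$ is exactly the set rejected by the shortest-first algorithm of [1], [2]. The advantage of Lemma 2 is that the numbers $\delta_j$ do not depend on earlier decisions.

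**Example 1.** Let $s=0$, and let the pairs $(p_j,d_j)$ be $(2,2),(3,3),(3,9),(4,8),(5,13)$. The overloads are $0,2,2,3,4$, and the pivots are tasks 2, 4 and 5. The counter takes the values $0,1,1,0,4$, with carries at tasks 2 and 5. The remaining tasks 1, 4, 3 finish at times 2, 6, 9.

The segments partition $(s,\tau_n]$. The definitions give the following description of the schedule for any regular outage set:

- Tasks due by $s$ are outages.
- Among tasks due in the segment of pivot $j$, those numbered below $j$ are served and those numbered above $j$ are outages.
- Tasks due after $\tau_n$ are served.

Let $\nu_j$ count the tasks $i\le j$ due in the segment of $j$. The number of served tasks is then

$$\sum_{j\text{ pivot}}\nu_j-\#\{\text{pivots that are outages}\}+\#\{i:d_i>\tau_n\}. \tag{5}$$

### B. The Dynamic Scheduling Algorithm

The *pivot list* contains the record $(j,\tau_{j-1},\tau_j,\delta_j,\nu_j)$ of each pivot, in increasing order of $j$. One update can replace much of this list, but only a few splices are needed to produce the new one.

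**Lemma 3.** *The pivot list can be maintained in $O(\log^4n)$ worst-case time per update, as the leaves of a binary tree with at most $H=O(\log n)$ levels. Nodes of this tree are never modified once created, and each update creates $O(\log^2n)$ nodes.*

*Proof.* See Appendix A. ∎

It remains to run the counter over the list quickly. At modulus $m$, encode the number $U$ of carries so far and the counter $x$ as one integer:

$$Y=Um-x,\qquad\text{so that } U=\lceil Y/m\rceil.$$

The step $(m,\delta)$ becomes $Y\mapsto Y+\delta$. Raising the modulus from $a$ to $b\ge a$, with $U$ and $x$ fixed, becomes

$$E_{a,b}(Y)=Y+(b-a)\lceil Y/a\rceil .$$

An *$(a,b)$-map* is a strictly increasing function $F:\mathbb Z\to\mathbb Z$ with $F(Y+a)=F(Y)+b$. Every such map satisfies

$$F(Y)+e\le F(Y+e)\qquad\text{for integers } e\ge0. \tag{6}$$

A *break* is a point with $F(Y+1)>F(Y)+1$. The *size* $|F|$ is the number of breaks in one period. We store $F$ as at most $|F|+1$ intervals that partition $[0,a)$, on each of which $F(Y)-Y$ is constant. It is evaluated by binary search. A step has size 0, and $E_{a,b}$ has size at most 1.

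**Lemma 4.** *Let $F$ be an $(a,b)$-map.*

*(i) If $G$ is a $(b,c)$-map, then $G\circ F$ is an $(a,c)$-map of size at most $|F|+|G|$. It can be computed by merging two sorted lists of total length $O(|F|+|G|+1)$.*

*(ii) For every integer $K\ge1$, one can compute in $O(|F|+1)$ time an $(a,b)$-map $F'=\mathrm{Round}_K(F)$ of size at most $K$ such that, for all $Y$,*

$$0\le F'(Y)-F(Y)\le\lfloor (b-a)/K\rfloor,\qquad \lceil F'(Y)/b\rceil=\lceil F(Y)/b\rceil .$$

*Proof.* See Appendix B. ∎

Rounding thus lowers the counter slightly, keeps it nonnegative, and leaves the carry count unchanged.

For $k\ge1$, put $R=\lceil\rho^{1/k}\rceil$ and $K=HR$. Split $[p_{\min},\rho p_{\min}]$ into at most $k$ intervals of ratio at most $R$, called *classes*. A node of the pivot tree is *light* if the processing times of all its pivots lie in one class. For $k=0$, a node is light if it has at most $\sqrt n$ pivots.

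Each light node $v$ stores a *summary* $\tilde F_v$. For the leaf of pivot $j$, the summary is $Y\mapsto Y+\delta_j$. For a node with left child $v'$ and right child $v''$, it is

$$\tilde F_v=\mathrm{Round}_K\big(\tilde F_{v''}\circ E\circ\tilde F_{v'}\big), \tag{7}$$

where $E$ raises the modulus from the last pivot of $v'$ to the first pivot of $v''$. For $k=0$ the rounding is omitted. Every node also stores its first and last records, its number of pivots, and its sum of $\nu_j$.

> **Algorithm 1: Update of the $k$-accurate scheduler**
>
> 1. Update the pivot tree by Lemma 3.
> 2. Compute the summaries of the new light nodes, bottom-up.
> 3. Set $Y=0$. Visit the maximal light nodes from left to right. Record the entry value of each and apply its summary. Apply the appropriate map $E$ between consecutive nodes.
> 4. The number of pivots that are outages is $\lceil Y/m\rceil$, where $m$ is the last modulus, or 0 if there is no pivot. Report the total number of outages using (5).

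The schedule is defined by passing entry values down the tree. If a light node has entry value $Y$, its left child $v'$ receives $Y$ and its right child receives $E(\tilde F_{v'}(Y))$. A pivot $j$ with entry value $Y$ is an outage exactly when

$$\lceil (Y+\delta_j)/p_j\rceil>\lceil Y/p_j\rceil.$$

Let $X$ consist of these pivots and all forced tasks.

### C. Time Complexity Analysis and Correctness Proof

**Theorem 2.** *In the model of Section III, Algorithm 1 is a deterministic $k$-accurate scheduler with $O(\log^3n)$ query time. Its worst-case update time is $O((\rho^{1/k}+k)\log^4n)$ for $k\ge1$. For $k=0$ it is $O(\sqrt n\log^2n)$, with no dependence on $\rho$.*

*Proof.* **Feasibility.** Follow the value $Y$ through the pivots from left to right. At modulus $m$, write $U=\lceil Y/m\rceil$ and $x=Um-Y$. Only three things happen:

- A pivot applies (4), and it joins $X$ exactly when $U$ increases by one.
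- A map $E$ changes the modulus and preserves $U$ and $x$.
- On leaving a light node, rounding preserves $U$ and may decrease $x$.

Therefore $U$ always equals the number of pivots put into $X$ so far, and the reported count is correct. Non-pivots do not change $p(X\cap[j])-D_j$. By induction,

$$0\le x\le p(X\cap[j])-D_j$$

throughout. Lemma 1 shows that the complement of $X$ is feasible.

**Accuracy.** For $k=0$ we have $X=X^*$, so Lemma 2 applies. Let $k\ge1$. For a light node $v$, let $F_v$ be its unrounded map, and let $a_v,b_v$ be its first and last moduli. Put $\epsilon_v=0$ at leaves and

$$\epsilon_v=\epsilon_{v'}+\epsilon_{v''}+\lfloor(b_v-a_v)/K\rfloor$$

at other nodes. Induction, Lemma 4(ii) and (6) give

$$\tilde F_v(Y)\le F_{v''}\big(E(F_{v'}(Y+\epsilon_{v'}))+\epsilon_{v''}\big)+\lfloor(b_v-a_v)/K\rfloor\le F_v(Y+\epsilon_v).$$

So all rounding errors can be moved to the input without growing.

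Consider a class that contains pivots, with first and last moduli $a$ and $b\le Ra$. Its maximal light nodes are consecutive. Let $\tilde F$ and $F$ be the rounded and exact compositions across them. The same argument gives $\tilde F(Y)\le F(Y+\epsilon)$, where $\epsilon$ is the sum of $\lfloor(b_v-a_v)/K\rfloor$ over all light nodes of the class.

Nodes at one depth cover disjoint parts of a sorted list, so their differences $b_v-a_v$ sum to at most $b-a$. Hence $\epsilon\le H(b-a)/K\le a$, and

$$\tilde F(Y)\le F(Y+a)=F(Y)+b.$$

If the rounded value exceeds the exact value by at most $ia$ on entering the class, it therefore exceeds it by at most $(i+1)b$ on leaving. The map $E$ between classes preserves such a bound, measured in multiples of the modulus. After at most $k$ classes, the carry count exceeds the exact count by at most $k$. By Lemma 2, $|X|\le\mathrm{OPT}+k$.

**Update time.** Rounding adds at most one break (Appendix B). So every summary has size $O(n)$ and can be evaluated in $O(\log n)$ time.

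For $k\ge1$, each of the $O(\log^2n)$ new summaries costs $O(K)=O(\rho^{1/k}\log n)$. At each depth, fewer than $k$ nodes are not light. There are thus $O(k\log n)$ maximal light nodes, and line 3 costs $O(k\log^2n)$.

For $k=0$, each summary has size at most $\sqrt n$ by Lemma 4(i). At each depth, at most $\sqrt n$ nodes are not light. So lines 2 and 3 both cost $O(\sqrt n\log^2n)$. Adding the cost of Lemma 3 gives the stated bounds.

**Queries.** To find whether a task is served, locate the segment containing its deadline and use the description preceding (5). If the task is the pivot, compute its entry value by one descent, in $O(\log^2n)$ time.

The entry value of a node gives the number of earlier pivots in $X$. With the sums of $\nu_j$, it gives the number of served tasks in earlier segments. One search therefore finds the segment holding a given position, or shows that the position falls among the tasks due after $\tau_n$. The served tasks there form a rectangle in the (task order, deadline) plane. Binary search with the range counts of Appendix A finds the required task in $O(\log^3n)$ time. ∎

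### D. Parallel Scheduling

**Theorem 3.** *An optimal schedule for $n$ tasks with a common start time can be computed on a CREW PRAM in $O(\log^2n)$ time with $O(n\log n)$ work.*

*Proof.* Merging, compaction and prefix sums take $O(\log n)$ time and linear work [18]. In particular, merge sort fits within the claimed bounds. Discard the tasks with $d_j\le s$, and let $\preceq$ be an EDF order of the rest.

Build a balanced tree over this order. For the task set $I$ of a node, put

$$w_I(j)=p(I\cap[j]),\qquad f_I(j)=\max_{i\in I}\big(p(\{l\in I\cap[j]:l\preceq i\})-d_i\big).$$

Both functions change only at indices in $I$, so each is stored as a sorted array of length $|I|+1$. For left and right siblings $I$ and $I'$,

$$w_{I\cup I'}=w_I+w_{I'},\qquad f_{I\cup I'}=\max(f_I,\;w_I+f_{I'}).$$

Each level is computed by merging, in $O(\log n)$ time and $O(n)$ work. The root gives all the values $D_j=\max(0,s+f_{\rm root}(j))$.

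Next, build a balanced tree over all the steps $(p_j,\delta_j)$ and compute its unrounded maps. By Lemma 4(i), each level again takes $O(\log n)$ time and $O(n)$ work. Pass the entry value 0 down this tree, using one binary search per node. The leaves reveal $X^*$, and compacting the EDF order gives the schedule. ∎

## V. Lower Bound on the Scheduling Cost

We prove Theorem 1 by using the counter as the register of a program. Throughout, $s=0$. For a Formula-Pair instance with $N\ge2$, set

$$q=\lceil\sqrt N\rceil,\qquad Z=20^hq^2+1,\qquad L=qZ.$$

All moduli will lie in $[3L,4L)$.

### A. Realizing Steps by Tasks

**Lemma 5.** *Let $(m_1,\gamma_1),\dots,(m_\ell,\gamma_\ell)$ be steps with nondecreasing moduli. Create a main task $i$ with processing time $m_i$ and deadline $d_i=\sum_{l\le i}(m_l-\gamma_l)$. Attach to it auxiliary tasks with deadline $d_i$, each shorter than $m_1$, of total length $\sigma_i\le m_i-\gamma_i$. Then $\mathrm{OPT}$ is the number of carries of the steps $(m_i,\gamma_i+\sigma_i)$, started from $x=0$.*

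*Proof.* Break ties between main tasks by index, which does not affect $\mathrm{OPT}$. Consider all auxiliary tasks together with the first $j\ge0$ main tasks. With $d_0=0$, their overload is $\max_{0\le i\le\ell}B_i$, where

$$B_i=\sum_{l\le i}\sigma_l+\sum_{l\le\min(i,j)}m_l-d_i .$$

The difference $B_i-B_{i-1}$ is $\sigma_i+\gamma_i\ge0$ for $i\le j$. It is $\sigma_i+\gamma_i-m_i\le0$ for $i>j$. So the overload is $B_j=\sum_{l\le j}(\gamma_l+\sigma_l)$. Auxiliary tasks thus have increment 0, and main task $j$ has increment $\gamma_j+\sigma_j$. Apply Lemma 2. ∎

We also need *adjustable* steps $(m,\delta)$, whose increment can be reset using insertions only. If such a step will be set $T$ times, replace it by $5T$ consecutive steps $(m,0)$, called *ports*.

To set the step, attach one auxiliary task with length in $[2L,3L)$ to each of five unused ports. The sum of these five lengths can be any of $5L-4\ge4L>m$ consecutive integers. We can therefore make the total length $\Sigma$ attached to all its ports congruent to $\delta$ modulo $m$.

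The ports then send $x$ to $x'=(x-\delta)\bmod m$, with $(x'-x+\Sigma)/m$ carries. This differs from the carry count of the single step $(m,\delta)$ by the known number $(\Sigma-\delta)/m$.

### B. Instructions

The following two instructions each produce exactly one carry, whatever the counter holds.

**Add$(a)$** is the adjustable step $(m,m-a)$. We use it only when $a\ge0$ and $x+a<m$. It then carries and sets $x\leftarrow x+a$.

**Gap$(c,w)$**, for $0\le c\le m$, is the step $(m,c)$ followed by the step $(m+w,m-c)$. If $x<c$, only the first step carries and the result is $x$. If $x\ge c$, only the second carries and the result is $x+w$. In both cases the modulus becomes $m+w$.

We regard the counter as $x=b_r+z$, where $r\in\{0,\dots,q-1\}$ is a *row* and $z\in[0,Z)$. Initially $b_r=rZ$ and $m=3L$. We maintain $b_{r+1}-b_r\ge Z$ and $m-b_{q-1}\ge Z$.

**Compare$(c_0,\dots,c_{q-1};w)$**, for $0\le c_r\le Z$, applies Gap$(b_r+c_r,w)$ for $r=q-1,\dots,0$, in this order. Suppose the counter is in row $r$. The gaps of higher rows do not move it. Its own gap adds $w\mathbb 1(z\ge c_r)$. Each of the $r$ lower gaps adds $w$. After redefining every $b_r$ as $b_r+rw$, the effect is

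$$z\leftarrow z+w\mathbb 1(z\ge c_r),\qquad m\leftarrow m+qw.$$

We verify in Section V-D that $z$ stays below $Z$. Any threshold above $Z$ may therefore be replaced by $Z$.

### C. Evaluating a Formula

Fix an assignment $y_r$ for each row. The assignment $u$ is supplied by setting adjustable steps. The *weight* of an instruction is the most it can add to $z$.

**Lemma 6.** *Let $\varphi$ have depth at most $h$, let $1\le w\le g$, and let $o\ge0$ be a known offset. There is a sequence $\mathrm{Eval}(\varphi,g,w)$ of at most $5^h$ Add and Compare instructions, each of weight at most $4^hg$, with the following property. If $z\in[o,o+g)$ on entry and $z$ stays below $Z$, the sequence adds $w\varphi(u,y_r)+\kappa$ to $z$. Here $\kappa\ge0$ is a known constant, independent of $u$, $r$ and $z$.*

*Proof.* For a literal of $u$, use Add$(w)$ or Add$(0)$ according to its value. For a literal of $y$, use Compare with weight $w$. Take $c_r=0$ if $y_r$ satisfies the literal, and $c_r=Z$ otherwise.

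Now let $\varphi$ be a gate with inputs $\varphi_1,\varphi_2$. Write $\bar\varphi_1,\bar\varphi_2$ for their De Morgan complements. Use the sequence

$$\mathrm{Eval}(\varphi_1,4g,g),\ \ \mathrm{Eval}(\varphi_2,4g,g),\ \ \text{Compare},\ \ \mathrm{Eval}(\bar\varphi_1,4g,g),\ \ \mathrm{Eval}(\bar\varphi_2,4g,g).$$

Measure $z$ relative to $o$ plus the known constants added so far. It starts at some $z_0\in[0,g)$ and equals $z_0+g(\varphi_1+\varphi_2)$ after two calls. Give Compare weight $w$ and relative threshold $g$ for OR, or $2g$ for AND, in every row. It then adds exactly $w\varphi$.

The last two calls bring the relative value to $z_0+2g+w\varphi$. That value never decreases and ends below $4g$, so the precondition of every call holds. The term $2g$ is absorbed into $\kappa$.

The length is at most $4\cdot5^{h-1}+1\le5^h$, and the weights are at most $4^{h-1}\cdot4g$. ∎

### D. Proof of Theorem 1

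**The program.** Pad both lists to length $q^2$ by repeating entries. Arrange the assignments to $y$ in an array $y_{r,i}$, with $0\le r,i<q$. The program has three parts.

1. Add$(rZ)$ selects row $r$ and leaves $z=0$.
2. For $i=0,\dots,q-1$, run $\mathrm{Eval}(\varphi,q,1)$ on column $i$ of the array, with its own adjustable assignment $u_i$.
3. Apply the adjustable step $(m,\,b_r+\kappa^*+1)$, where $\kappa^*$ is the sum of the known constants from part 2.

Before column $i$, the value $z$ exceeds its known offset by at most $i<q$, so Lemma 6 applies. The weights in part 2 sum to at most $q\cdot5^h\cdot4^hq<Z$. Hence $z<Z$ throughout. The modulus grows by less than $qZ=L$, so it stays in $[3L,4L)$.

After part 2,

$$z=\kappa^*+\sum_i\varphi(u_i,y_{r,i}).$$

Since $\kappa^*<Z$, the increment in part 3 is at most $m$. That step carries exactly when the sum is zero. All other contributions to the carry count are known. By Lemma 5, $\mathrm{OPT}$ therefore reveals whether any pair $(u_i,y_{r,i})$ in row $r$ satisfies $\varphi$.

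**The insertion sequence.** Divide the assignments to $u$ into $q$ groups of size $q$, and use a fresh pool for each group. First insert all main tasks. Then run $q$ rounds, which assign the group to $u_0,\dots,u_{q-1}$ in its $q$ cyclic shifts. In each round, select every row in turn by setting parts 1 and 3, and read $\mathrm{OPT}$. This tests every member of the group against every assignment to $y$.

There are $O(5^hq^2)$ fixed steps and at most $q(5^hq+2q)$ settings of adjustable steps. One group thus needs $O(5^hq^2)$ insertions, and none of them depends on an earlier answer. All processing times lie in $[2L,4L)$. All deadlines are below an integer $\lambda=O(100^hq^5)$.

**Removing the error.** Replace each inserted task $(p,d)$ by the $k+1$ tasks

$$\big(\lambda^ip,\ \lambda^id+\lambda^i-1\big),\qquad i=0,\dots,k.$$

We claim that a set of these tasks is feasible exactly when, for every $i$, its part in copy $i$ corresponds to a feasible original set.

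For necessity, note that for integer total work $C$, the inequality $\lambda^iC\le\lambda^id+\lambda^i-1$ implies $C\le d$. For sufficiency, run the copies in increasing order of $i$. By induction, the copies below $i$ meet their deadlines, so they finish by time $\lambda^i-1$. The deadlines of copy $i$ allow exactly this delay.

The new optimum is therefore $(k+1)\mathrm{OPT}$. Given an answer that exceeds it by at most $k$, dividing by $k+1$ and rounding down recovers $\mathrm{OPT}$.

**Running time.** We may take $n=\Theta((k+1)5^hq^2)$ and $\rho=2\lambda^k$. Then $\lambda=O(n^3)$, so all input values are $n^{O(k+1)}$. For $k=0$ we have $\rho=2$. The $q$ groups together take time

$$q\cdot O(n^{1+\beta}\rho^\alpha)=q^{\,3+2\beta+5k\alpha}\,2^{O(h)}=N^{2-\varepsilon}\,2^{O(h)}.$$

This also covers the time needed to construct the sequences. ∎

## VI. Conclusion

For one server with a common start time, we have related the accuracy of a schedule to the cost of keeping it current. Staying within $k\ge1$ tasks of the optimum costs $O((\rho^{1/k}+k)\log^4n)$ per update. Under the OV conjecture, the exponent of $\rho$ must be of order $1/k$, and exactness costs $n^{1/2\pm o(1)}$ even when $\rho=2$. The same carry rule gives a parallel algorithm with the work bound of Moore–Hodgson.

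The factor of five between the upper and lower exponents of $\rho$ remains open. Our results do not cover future release times or joint optimization across servers.

## Appendix A: Proof of Lemma 3

Each task is stored under the key (processing time, identifier), so stored data are unaffected when tasks are renumbered. A balanced search tree converts between keys and indices.

We use the following result of Willard and Lueker [17]. A set of weighted points in the plane supports insertions, deletions, and orthogonal range sums and counts in $O(\log^2n)$ worst-case time. We apply it to the points (key, deadline) with weights $p_j$. It evaluates any $A_t(j)$ or $\nu_j$.

For a finite set $T$ of times, let $\tau_T(j)$ be the least maximizer of $A_t(j)$ over $t\in T$. By (2), it is nondecreasing in $j$. Define the pivot list $\Lambda_T$ from $\tau_T$ as in Section IV. Again by (2), the pivots and all fields of their records depend only on $T$ and on the tasks due in $(\min T,\max T]$.

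Suppose $T=T_1\cup T_2$, with $T_1$ entirely before $T_2$. Let $e$ be the first task with $\tau_T(e)\in T_2$, or $\infty$ if there is none. Then $\tau_T=\tau_{T_1}$ before $e$, and $\tau_T=\tau_{T_2}$ from $e$ on. So $\Lambda_T$ consists of:

1. the records of $\Lambda_{T_1}$ before $e$;
2. if $e<\infty$, one record for $e$, with segment $(\tau_{T_1}(e-1),\tau_{T_2}(e)]$;
3. the records of $\Lambda_{T_2}$ after $e$.

Keep a leaf-oriented AVL tree, the *time tree*, on the distinct deadlines together with $s$. Each node stores the list $\Lambda_T$ for its set $T$ of leaves, and each internal node also stores its threshold $e$. Leaves have empty lists. One descent, comparing $j$ with the stored thresholds, evaluates $\tau_T(j)$ in $O(\log n)$ time.

Given the children of a node, we find its threshold by binary search on $j$. Each probe uses two descents and two range sums, so the search takes $O(\log^3n)$ time.

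The lists are themselves leaf-oriented AVL trees, split and joined with path copying. Forming $\Lambda_T$ takes a constant number of splits and joins. It creates $O(\log n)$ list nodes and leaves the children's lists intact.

An update at deadline $d$ affects only the ancestors of leaf $d$ and the nodes involved in rebalancing. A change of $s$ inserts at most one leaf and deletes at most one. In either case we recompute $O(\log n)$ nodes of the time tree, bottom-up.

Finally, the leaves at or after $s$ are covered by $O(\log n)$ subtrees. Combining these by the same procedure gives the pivot list. In total, an update takes $O(\log^4n)$ time and creates $O(\log^2n)$ list nodes. ∎

## Appendix B: Proof of Lemma 4

(i) The composition is strictly increasing, and $G(F(Y+a))=G(F(Y))+c$. If $Y$ is a break of $G\circ F$, then $Y$ is a break of $F$ or $F(Y)$ is a break of $G$. The map $F$ sends $[0,a)$ injectively into $[F(0),F(0)+b)$, which is one period of $G$. This gives the size bound.

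To compute the composition, shift and cyclically rotate the list of $G$ so that it describes this period. Then merge it with the images of the intervals of $F$, which are disjoint and already sorted.

(ii) Let $Y^*$ be the largest integer with $F(Y^*)\le0$. Since $F(Y^*+1)>0$, we have $-b<F(Y)\le0$ on the period $Y^*-a<Y\le Y^*$. On this period write

$$F(Y)=Y-Y^*-\Gamma(Y).$$

By (6), $\Gamma$ is nonincreasing. Evaluating it at the two ends of the period gives $0\le\Gamma\le b-a$.

Put $\eta=\lfloor(b-a)/K\rfloor+1$, and define

$$F'(Y)=Y-Y^*-\eta\lfloor\Gamma(Y)/\eta\rfloor$$

on this period. Extend it by $F'(Y+a)=F'(Y)+b$.

On the period, $F'$ is strictly increasing and satisfies $F\le F'\le\min(0,F+\eta-1)$. Its values there lie in $(-b,0]$. So the extension is strictly increasing, and both claimed relations hold for all $Y$.

Since $(b-a)/\eta<K$, the function $\lfloor\Gamma/\eta\rfloor$ takes at most $K$ values. Thus $F'$ has at most $K-1$ breaks inside the period, each of which is a break of $F$, and at most one more at its end. Finding $Y^*$ and writing down $F'$ take a constant number of scans of the list of $F$. ∎
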